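\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\btheta}{{\boldsymbol\theta}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\beps}{{\boldsymbol\varepsilon}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\Id}{\operatorname{Id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

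\title{Translation, reflection, and the near-maximizers of the\\ empirical Bayes likelihood in linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear model with i.i.d.\ coefficients, the design can hide features of their distribution. If the columns sum to zero, the prior is known only up to translation. If they come in opposite pairs, it cannot be told from its reflection. We show that for approximate maximum likelihood these are the only two obstructions.

We assume a prior with bounded support, Gaussian noise of known variance, and a design whose operator norm is at most a constant times the noise level. For every such design, we describe the priors whose marginal log-likelihood is within $o(p)$ of the maximum in terms of three numbers computed from the design, where $p$ is the dimension. This gives a necessary and sufficient condition for all near-maximizers to be consistent, answering a question of Fan, Guan, Shen, and Wu for the estimators they study. Under the model, a near-maximizer can be computed in polynomial time, with no convexity, mixing, or identifiability assumption. On designs that satisfy our condition, the maximum likelihood estimator has Wasserstein error $O((\log\log p/\log p)^{2/3})$. No estimator improves on this in general, and each of $2/3,4/5,6/7,\ldots$ is the exact minimax exponent of some design.
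\end{abstract}

\section{Introduction}

An empirical Bayes analysis estimates a prior from the data to which it will be applied \cite{robbins}. When every latent parameter has its own noisy measurement, the nonparametric maximum likelihood estimator (NPMLE) does this consistently \cite{kw}. In regression the parameters are mixed before they are measured:
\begin{equation}\label{eq:model}
\y=\X\btheta+\beps,\qquad \theta_1,\ldots,\theta_p\overset{iid}{\sim}g_*,\qquad \beps\sim\mathcal N(0,\sigma^2\Id).
\end{equation}
Here $\X\in\R^{n\times p}$ is deterministic with columns $\x_1,\ldots,\x_p$, the noise is independent of $\btheta$, and $g_*$ belongs to the class $\cP(M)$ of distributions on $[-M,M]$. Write $P_g$ for the density of $\y$ under the prior $g$, and
\[\bar F_n(g)=-\frac1p\log P_g(\y).\]
An NPMLE minimizes $\bar F_n$ over $\cP(M)$. As in \cite{fgsw}, an estimator $\widehat g\in\cP(M)$ is a \emph{near-NPMLE} if $\bar F_n(\widehat g)\le\bar F_n(g_*)+o_{\Prob}(1)$.

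Fan, Guan, Shen, and Wu \cite{fgsw} proved that near-NPMLEs are consistent when $\|\X\one\|$ is large and many columns can be approximately orthogonalized against the rest. They also showed that a gradient flow reaches a near-NPMLE, provided that the posteriors satisfy a log-Sobolev inequality and $\bar F_n$ is convex on the initial sub-level set. They observed that their design condition is not necessary, and asked for a simple one that is both necessary and sufficient.

Two kinds of design clearly fail. If $\X\one=0$, translating the prior leaves the law of $\y$ unchanged. If $\X=[\mathbf A,-\mathbf A]$, so does reflecting it. One might expect a long list of further failures, since a design can erase the third cumulant of the prior, or the fifth, while keeping the others. We show that there are none. Assuming only that $\|\X\|_\op\le C_*\sigma$, we prove three results.

\begin{enumerate}[1.]
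\item We determine the set of near-NPMLEs for every design (Theorem \ref{thm:main}). In particular, they are all consistent, for every $g_*\in\cP(M)$, if and only if
\begin{equation}\label{eq:iff}
\liminf_{p\to\infty}\frac{\|\X\one\|^2}{p\sigma^2}>0
\qquad\text{and}\qquad
\liminf_{p\to\infty}\ \min_\pi\frac1{p\sigma^2}\sum_{j=1}^p\|\x_j+\x_{\pi(j)}\|^2>0,
\end{equation}
where $\pi$ ranges over pairings of the columns. Variables may be strongly correlated or repeated.

\item Under the model \eqref{eq:model}, a near-NPMLE can be computed in $O(np^2+p^2\log^2p)$ operations (Theorem \ref{thm:algo}). This holds for every fixed $C_*$ and $M$, whether or not \eqref{eq:iff} holds.

\item Under \eqref{eq:iff}, the NPMLE has $W_1$-error $O((\log\log p/\log p)^{2/3})$. The exponent improves to $1-1/d$ if the design retains all cumulants of order below an odd integer $d$, and this is optimal if it erases the cumulant of order $d$ (Theorems \ref{thm:upper} and \ref{thm:lower}). The exponent in the sequence model is $1$.
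\end{enumerate}

The proofs rest on a geometric fact and an analytic one. A design that is not close to the form $[\mathbf A,-\mathbf A]$ can erase only a bounded number of cumulants. And for priors of bounded support, a window of high-order cumulants nearly determines all lower ones except the mean.

Section \ref{sec:method} introduces the design invariants and the algorithm. Section \ref{sec:theory} states the results, and Section \ref{sec:discussion} discusses their limits. Proofs are in the appendices.

\subsection{Related work}

\noindent{\bf Likelihood methods in the linear model.} Consistency of the NPMLE was shown in \cite{mss} for well-conditioned designs with $n\ge p$, and in \cite{fgsw} under the condition described above. Parametric priors are treated in \cite{fklls,ld}. We take two ideas from \cite{fgsw}. One is to move part of the noise into the coefficients to obtain concentration. The other is to control the likelihood by exponentially accurate tests on a net.

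\medskip\noindent{\bf Methods based on summary statistics.} The closest later work is the method of moments of Fan, Shen, Wang, and Wu \cite{fsww}. They identify the sums $A_k$ in \eqref{eq:Ak} as signal strengths, and obtain a consistent polynomial-time estimator under a lower bound on $A_k$ at every order used. Their setting includes subgaussian priors and $n=p^{1-o(1)}$, where our consistency results do not apply. We ask which of the $A_k$ can be small, and what happens when they are. Han and Zhang \cite{hz} analyze a composite likelihood, which applies to regression designs of full column rank. Regressing Fourier features of association scores on their model expectations was proposed in genetics by O'Connor \cite{oconnor}, and our algorithm is a version of that idea. For the rate $\log\log p/\log p$ in the sequence model, see \cite{wy}.

\medskip\noindent{\bf Characterization by linear forms.} Recovering a distribution from a linear form in independent copies is a classical problem \cite{marc,klr,belo}. The fact that finitely many cumulants cannot be changed in isolation is in the spirit of Marcinkiewicz's theorem \cite{marc}. Stable versions of that theorem, which compare a distribution with a Gaussian, are in \cite{ms,ef}. Our Lemma \ref{lem:window} compares two bounded distributions. Its use of a gap in a power series recalls Ostrowski's overconvergence theorem. One step in Appendix \ref{app:geometry} is a power-sum inequality of Tur\'an's type \cite{turan}.

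\subsection{Notational conventions}

Limits are as $p\to\infty$, with $n$ arbitrary. $W_1$ and $W_2$ are the Wasserstein distances, and $\ii=\sqrt{-1}$. For a prior $g$ and independent $\theta,\theta'\sim g$, we write $\mu_g$ for the mean, $g^\circ$ for the law of $\theta-\mu_g$, and $g^\sym$ for the law of $\theta-\theta'$. We set $\Lambda_g(z)=\int e^{z\theta}\dd g(\theta)$ and expand $\log\Lambda_g(z)=\sum_{k\ge1}c_k(g)z^k$ near zero, so that $k!\,c_k(g)$ is the $k$-th cumulant. When two priors $g,h$ are being compared, $\delta_k=c_k(g)-c_k(h)$. Constants $C,c>0$ may change from line to line. They depend only on $M$ and on the fixed parameters of the statement being proved.

\section{Design invariants and Fourier regression method}\label{sec:method}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
$\sigma=1$, $\|\X\|_\op\le1$, and $M\ge1$ is a known constant.
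\end{assumption}

Any model with known $\sigma$ and $\|\X\|_\op\le C_*\sigma$ takes this form after rescaling $\y$ and $\btheta$. The signal-to-noise ratio is absorbed in $M$, which may be large.

\subsection{Three invariants}

A \emph{pairing} is a permutation $\pi$ of $\{1,\ldots,p\}$ that is its own inverse; fixed points are allowed. Define
\[
\alpha=\frac{\|\X\one\|^2}{p},\qquad
\beta=\frac{\|\X\|_{\mathrm F}^2}{p},\qquad
\rho=\min_{\text{pairings }\pi}\frac1p\sum_{j=1}^p\|\x_j+\x_{\pi(j)}\|^2 .
\]
Then $\alpha,\beta\le1$ and $\rho\le4\beta$. Computing $\rho$ is a minimum-weight matching problem. The three numbers weight the terms of a pseudometric on priors,
\begin{equation}\label{eq:Delta}
\Delta(g,h)=\alpha\,|\mu_g-\mu_h|+\beta\,W_1(g^\sym,h^\sym)+\rho\,W_1(g^\circ,h^\circ).
\end{equation}

\subsection{Cumulants seen by a design}

Let $G_{ij}=\x_i^\top\x_j$. The $k$-th cumulant tensor of $\X\btheta$ is the $k$-th cumulant of the prior times $T_k=\sum_j\x_j^{\otimes k}$. Set
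\begin{equation}\label{eq:Ak}
S_i(k)=\sum_{j=1}^pG_{ij}^k,\qquad A_k=\frac1p\sum_{i=1}^pS_i(k)=\frac1p\|T_k\|_{\mathrm F}^2 .
\end{equation}
Thus $A_1=\alpha$, and $A_k=0$ means that the design erases the $k$-th cumulant. For even $k$, keeping the diagonal terms and applying Jensen's inequality gives
\begin{equation}\label{eq:even}
A_k\ge\beta^k\ge(\rho/4)^k .
\end{equation}
For odd $k$ there can be cancellation. The next result limits it.

\begin{proposition}\label{prop:geometry}
For each $\rho_0>0$ there are $m<\infty$ and $c>0$, depending only on $\rho_0$, such that every design with $\rho\ge\rho_0$ satisfies $A_k\ge c^k$ for all but at most $m$ integers $k\ge1$.
\end{proposition}

\subsection{Fourier regression}\label{sec:fourier}

Under the prior $g$, the score $s_i=\x_i^\top\y$ has characteristic function
\[\Phi_i^g(t)=e^{-G_{ii}t^2/2}\prod_{j=1}^p\Lambda_g(\ii tG_{ij}).\]
Let $t_0=1/(100M)$. For functions of $t$, let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the uniform distribution on $[-t_0,t_0]$. Define
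\[
D(g,h)^2=\frac1p\sum_{i=1}^p\|\Phi_i^g-\Phi_i^h\|^2,\qquad
R_n(g)=\frac1p\sum_{i=1}^p\|e^{\ii ts_i}-\Phi_i^g\|^2 .
\]
Let $J=\lceil\log\log p\rceil$. Let $\mathcal G$ consist of the priors $J^{-1}\sum_{l=1}^J\delta_{b_l}$ whose atoms, not necessarily distinct, lie on the grid of $J+1$ equally spaced points from $-M$ to $M$. Then $|\mathcal G|\le4^J$. The estimator $\widetilde g$ minimizes $R_n$ over $\mathcal G$, with the integral in $t$ replaced by its $J$-point Riemann sum.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Characterization of near-NPMLEs}

\begin{theorem}\label{thm:main}
Consider any sequence of designs satisfying Assumption \ref{ass}. All priors below lie in $\cP(M)$ and may depend on $p$.
\begin{enumerate}[(a)]
\item $\DKL(P_g\|P_h)=o(p)$ if and only if $\Delta(g,h)\to0$.
\item Under $g_*$, we have $\bar F_n(g_*)-\min_{g}\bar F_n(g)\to0$ in probability. An estimator $\widehat g$ is a near-NPMLE if and only if $\Delta(\widehat g,g_*)\to0$ in probability.
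\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:iff}
Under Assumption \ref{ass}, the following are equivalent.
\begin{enumerate}[(i)]
\item For every $g_*\in\cP(M)$, every near-NPMLE converges weakly to $g_*$ in probability.
\item $\liminf\alpha>0$ and $\liminf\rho>0$.
\end{enumerate}
\end{corollary}

The proofs are in Appendix \ref{app:likelihood}. We add three comments.

\begin{enumerate}
\item Along a subsequence where $\alpha,\beta,\rho$ converge, the theorem lists what the normalized likelihood determines. It determines the mean exactly when $\lim\alpha>0$. Of the centered prior, it determines everything if $\lim\rho>0$, only $g_*^\sym$ if $\lim\rho=0<\lim\beta$, and nothing if $\lim\beta=0$.

\item If all columns have the same norm and $r_{ij}$ is the cosine of the angle between $\x_i$ and $\x_j$, then $\rho=2\beta\min_\pi p^{-1}\sum_j(1+r_{j\pi(j)})$. When $\beta$ is bounded below, $\rho\to0$ therefore requires almost every variable to have a partner with correlation tending to $-1$.

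\item The assumption on tails cannot simply be dropped. In Appendix \ref{app:lower} we construct two densities with exponential tails whose characteristic functions differ by a factor $e^{\epsilon(\ii t)^d}$. On the design \eqref{eq:example} below, which satisfies (ii), they give the same law of $\y$.
\end{enumerate}

\subsection{Computation of a near-NPMLE}

\begin{theorem}\label{thm:algo}
Under Assumption \ref{ass} and the model \eqref{eq:model} with any $g_*\in\cP(M)$, the estimator $\widetilde g$ of Section \ref{sec:fourier} satisfies
\[\bar F_n(\widetilde g)-\min_{g\in\cP(M)}\bar F_n(g)\to0\quad\text{in probability}.\]
It is computed with $O(np^2+p^2\log^2p)$ arithmetic operations and evaluations of the exponential.
\end{theorem}

The algorithm never evaluates $\bar F_n$ or samples a posterior. It works because two priors that give nearly the same one-dimensional laws to the scores $s_i$ also give joint laws of $\y$ at KL-divergence $o(p)$. This follows from Proposition \ref{prop:compare}.

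\subsection{Rates of estimation}

Let $K=\log p/\log\log p$. For $d\in\{3,5,7,\ldots\}\cup\{\infty\}$, set $r_d=K^{-(1-1/d)}$.

\begin{theorem}\label{thm:upper}
Suppose Assumption \ref{ass} holds. Fix $c_0>0$ and $d$, and suppose that $\rho\ge c_0$ and $A_k\ge c_0^k$ for all odd $k$ with $3\le k<d$. For all large $p$ and all $g_*\in\cP(M)$, with probability at least $1-e^{-c\sqrt p}$, every $\widehat g\in\cP(M)$ with $\bar F_n(\widehat g)\le\bar F_n(g_*)+p^{-1/2}$ satisfies
\[W_1(\widehat g^\circ,g_*^\circ)\le Cr_d .\]
If also $\alpha\ge c_0$, then $W_1(\widehat g,g_*)\le Cr_d$.
\end{theorem}

For $d=3$ the condition on $A_k$ is empty. The two conditions of Corollary \ref{cor:iff} thus give the rate $K^{-2/3}$.

\begin{theorem}\label{thm:lower}
Suppose Assumption \ref{ass} holds. Let $d\ge3$ be a fixed odd integer with $pA_d=o(K^{2d-2})$, or let $d=\infty$. There is $c>0$, depending only on $d$, such that
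\[\liminf_{p\to\infty}\ \inf_{\widehat g}\ \sup_{g_*\in\cP(M)}\Prob_{g_*}\big[W_1(\widehat g,g_*)\ge c\,r_d\big]\ge\frac12,\]
where the infimum is over all estimators.
\end{theorem}

For each odd $d\ge3$, the two theorems match on the design with $p=3n$ given by
\begin{equation}\label{eq:example}
y_l=\tfrac12\big(\theta_{3l-2}+\theta_{3l-1}-2^{1/d}\theta_{3l}\big)+\eps_l,\qquad l=1,\ldots,n.
\end{equation}
Indeed $\|\x_i+\x_j\|\ge(2^{1/d}-1)/2$ for all $i,j$, so $\rho$ is bounded below. For odd $k$ we have $A_k=4^{-k}(2-2^{k/d})^2/3$, which vanishes only at $k=d$. The minimax rate for \eqref{eq:example} is therefore exactly $r_d$. The $d$-th cumulant of the prior enters no cumulant of $\y$, and it is estimated consistently all the same.

If the mean is estimated separately, the condition on $\alpha$ can be weakened.

\begin{corollary}\label{cor:any}
Suppose Assumption \ref{ass} holds and $\liminf\rho>0$. An estimator that is consistent for every $g_*\in\cP(M)$ exists if and only if $\|\X\one\|\to\infty$.
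\end{corollary}

\section{Discussion}\label{sec:discussion}

For bounded priors and bounded signal-to-noise ratio, we have described the near-minimizers of $\bar F_n$ on every design and shown how to find one. Three questions remain.

\begin{enumerate}
\item (Finer scales) Theorem \ref{thm:main} concerns log-likelihood differences of order $p$. When $\rho\to0$, smaller differences may still allow consistent estimation, as they do in \cite{fsww}. We do not characterize when this happens. Nor do we determine the rate when some $A_k$ lies between the ranges covered by Theorems \ref{thm:upper} and \ref{thm:lower}.

\item (Unbounded operator norm) Designs with a few very strong factors violate Assumption \ref{ass}. We do not know what replaces \eqref{eq:Delta} for them.

\item (Dynamics and posteriors) Theorem \ref{thm:algo} gives no rate for $\widetilde g$, and it does not address posterior sampling or the local minima of $\bar F_n$. A smoothed version of $\widetilde g$ is a natural starting point for the gradient flow of \cite{fgsw}. It would be useful to know whether the flow then attains the rates of Theorem \ref{thm:upper} in polynomial time.
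\end{enumerate}

\appendix

\section{Geometry of the design}\label{app:geometry}

We prove Proposition \ref{prop:geometry}. Two consequences of $\|\X\|_\op\le1$ are used repeatedly. First, $\sum_jG_{ij}^2\le1$ for each $i$. Second, for any tensors $B_i$ of order $k-1$ with $\|B_i\|_{\mathrm F}\le1$,
\begin{equation}\label{eq:bessel}
\sum_{i=1}^p\langle T_k,\x_i\otimes B_i\rangle^2\le\|\X^\top T_k\|_{\mathrm F}^2\le pA_k,
\end{equation}
where $T_k$ is viewed as an $n\times n^{k-1}$ matrix. In particular $\sum_iS_i(k)^2\le pA_k$.

\subsection{From odd tensors to a pairing}

\begin{lemma}\label{lem:pairing}
If $A_k\to0$ for every odd $k\ge3$ along a sequence of designs of any sizes, then $\rho\to0$.
\end{lemma}

\begin{proof}
Fix $a\in(0,1)$ and call $i$ \emph{large} if $\|\x_i\|\ge a$. For large $i$, any vector $\mathbf v$ within distance $a/2$ of $\pm\x_i$ has $|\x_i^\top\mathbf v|\ge a^2/2$. Let $\mathcal J_i=\{j:|G_{ij}|\ge a^2/2\}$, so that $|\mathcal J_i|\le N:=4/a^4$. Let $\Pi_i$ be the orthogonal projection onto the span of $\{\x_j:j\in\mathcal J_i\}$.

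{\bf Step 1: Counts near $\x_i$ and $-\x_i$.} Let $\chi:\R\to\R$ be continuous and vanish on $[a^2/4,\infty)$. For large $i$ set
\[b_i=\sum_j\big[\chi(\|\x_j-\x_i\|^2)-\chi(\|\x_j+\x_i\|^2)\big].\]
We claim that
\begin{equation}\label{eq:balance}
\frac1p\sum_{i\text{ large}}b_i^2\to0 .
\end{equation}
Replacing $\x_j$ by $\Pi_i\x_j$ does not change the $j$-th summand. This is clear for $j\in\mathcal J_i$. For $j\notin\mathcal J_i$ both versions vanish, because $\x_i^\top\Pi_i\x_j=G_{ij}$. Let $\zeta$ be a continuous even function that vanishes near $0$ and equals $1$ for $|s|\ge a^2/2$. The formula
\[U(s^2,v,w)=\zeta(s)\,s^{-3}\big[\chi(v+w-2s)-\chi(v+w+2s)\big]\]
defines a continuous function $U$ on $[0,1]^3$, and
\[b_i=\sum_jG_{ij}^3\,U\big(G_{ij}^2,\|\Pi_i\x_j\|^2,G_{ii}\big).\]
Since $\sum_j|G_{ij}|^3\le1$, a uniform change of $\epsilon$ in $U$ changes $b_i$ by at most $\epsilon$. By the Weierstrass theorem it suffices to treat monomials $U$. A monomial gives a power of $G_{ii}\in[0,1]$ times
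\[\sum_jG_{ij}^{3+2l}\|\Pi_i\x_j\|^{2q}=\big\langle T_k,\x_i^{\otimes(3+2l)}\otimes\Pi_i^{\otimes q}\big\rangle,\qquad k=3+2l+2q .\]
As $\|\Pi_i\|_{\mathrm F}^2\le N$, the sum of the squares of these quantities is at most $N^qpA_k$ by \eqref{eq:bessel}. This proves \eqref{eq:balance}.

{\bf Step 2: Choice of scale.} Fix an integer $L$, and consider the radii $r=4^{-l}a/2$ for $1\le l\le L$. The intervals $(r,3r]$ are disjoint subsets of $(0,a/2)$. For large $i$, at most $2N$ of the distances $\|\x_j\pm\x_i\|$ are below $a/2$. So for one of these radii, all but $2Np/L$ of the large indices have no such distance in $(r,3r]$.

Take $\chi$ equal to $1$ on $(-\infty,r^2]$ and to $0$ on $[9r^2,\infty)$. For the indices just described,
\[b_i=|\mathcal B_i^+|-|\mathcal B_i^-|,\qquad \mathcal B_i^\pm=\{j:\|\x_j\mp\x_i\|\le r\}.\]
This is an integer, and only $L$ choices of $\chi$ occur. By \eqref{eq:balance}, it is zero for all but $o(p)$ of these indices. Call those with $b_i=0$ \emph{good}.

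{\bf Step 3: The pairing.} For good $i$, the sets $\mathcal B_i^+$ and $\mathcal B_i^-$ are disjoint and of equal size, and their union $\mathcal B_i$ contains $i$. Suppose $\mathcal B_i$ meets $\mathcal B_{i'}$ for good $i,i'$. Then every column indexed by $\mathcal B_{i'}$ is within $3r$ of $\pm\x_i$, and hence within $r$. By symmetry $\mathcal B_i=\mathcal B_{i'}$.

In each distinct set $\mathcal B_i$, pair $\mathcal B_i^+$ with $\mathcal B_i^-$. Let $\pi$ fix all other indices. A paired index has $\|\x_j+\x_{\pi(j)}\|^2\le4r^2\le4a^2$. A fixed index contributes at most $4a^2$ if it is not large, and at most $4$ otherwise. Hence $\limsup\rho\le4a^2+8N/L$. Let $L\to\infty$ and then $a\to0$.
\end{proof}

\subsection{Odd power sums}

\begin{lemma}\label{lem:power}
Fix $\eta\in(0,1]$ and an odd $k_1\ge3$. There are $\lambda>0$ and $m_1<\infty$ with the following property. If a finite real sequence satisfies $\sum_ja_j^2\le1$, and $S(k)=\sum_ja_j^k$ satisfies $S(k_1)\ge\eta$, then $|S(k)|\ge\lambda^k$ for all but $m_1$ odd integers $k\ge1$.
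\end{lemma}

\begin{proof}
Let $b=\eta/2$, so that $\sum_{|a_j|\le b}|a_j|^{k_1}\le b$. Let $t_1,\ldots,t_N$ be the distinct values of $a_j^2$ that exceed $b^2$; then $1\le N\le b^{-2}$. For odd $k=k_1+2s\ge k_1$, let $Q$ be the polynomial of degree less than $N$ that interpolates $t^{-s}$ at these points.

A divided difference of $t^{-s}$ of order $l$ at positive points has sign $(-1)^l$ or is zero. So for $0<t\le b^2$, every term of Newton's formula for $Q(t)$ is nonnegative, and so is the remainder. Thus $0\le t^sQ(t)\le1$ there, and
\[\sum_ja_j^kQ(a_j^2)\ge S(k_1)-b\ge\eta/2 .\]
The divided difference of order $l$ at the nodes is at most $(2/b^2)^{s+l}$ in absolute value. So the absolute values of the coefficients of $Q$ sum to at most $C^k$. It follows that for some $c_1\in(0,1)$,
\begin{equation}\label{eq:turan}
\max_{0\le l<N}|S(k+2l)|\ge c_1^k\qquad\text{for all odd }k\ge k_1 .
\end{equation}

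Let $\lambda=c_1/2$, and for real $x$ define $\widetilde S(x)=\sum_{|a_j|>\lambda}\operatorname{sign}(a_j)|a_j|^x$. This sum has at most $\lambda^{-2}$ terms, and $|S(k)-\widetilde S(k)|\le\lambda^{k-2}$ for odd $k\ge3$. By Rolle's theorem, a nonzero combination of $q$ real exponentials has fewer than $q$ real zeros. Applying this to $\widetilde S(x)\pm2\lambda^{x-2}$ shows that
\[\mathcal E=\{x\in\R:|\widetilde S(x)|\le2\lambda^{x-2}\}\]
is a union of at most $2\lambda^{-2}+1$ intervals.

An odd $k\ge3$ in $\mathcal E$ has $|S(k)|\le3\lambda^{k-2}$. This bound decreases in $k$ and is below $c_1^k$ beyond a fixed $k_2\ge k_1$. By \eqref{eq:turan}, no interval of $\mathcal E$ contains $N$ consecutive odd integers beyond $k_2$. So $\mathcal E$ contains a bounded number of positive odd integers. Every odd $k\ge3$ outside $\mathcal E$ has $|S(k)|\ge\lambda^{k-2}\ge\lambda^k$.
\end{proof}

\subsection{Completing the proof}

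\begin{proof}[Proof of Proposition \ref{prop:geometry}]
Even orders are covered by \eqref{eq:even}. There are $\eta>0$ and $k_0$, depending only on $\rho_0$, such that $A_{k_1}\ge2\eta$ for some odd $k_1\in[3,k_0]$. Otherwise we could choose a sequence of designs contradicting Lemma \ref{lem:pairing}.

Since $S_i(k_1)\le1$, at least $\eta p$ indices $i$ have $S_i(k_1)\ge\eta$. Apply Lemma \ref{lem:power} to the row $(G_{ij})_j$ for each of them, with constants valid for all $k_1\le k_0$. By double counting, for all but $2m_1$ odd $k$, at least half of these indices have $|S_i(k)|\ge\lambda^k$. For such $k$, \eqref{eq:bessel} gives $A_k\ge\eta\lambda^{2k}/2$.
\end{proof}

\section{From cumulants to priors}\label{app:cumulants}

Throughout this appendix $g,h\in\cP(M)$.

\subsection{Cumulants from the scores}

\begin{lemma}\label{lem:scores}
There is a universal $\gamma\in(0,1)$ such that $A_k|\delta_k|\le C^kD(g,h)^\gamma$ for all $k\ge1$.
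\end{lemma}

\begin{proof}
For $|z|\le1/(2M)$ we have $|\Lambda_g(z)-1|\le e^{1/2}-1$, so $|\log\Lambda_g(z)|\le2$ and $|c_k(g)|\le2(2M)^k$. Write $\Phi_i^g=\Phi_i^he^{\ell_i}$, where
\[\ell_i(t)=\sum_{k\ge1}\delta_kS_i(k)(\ii t)^k .\]
Let $a_i=\delta_1S_i(1)$ and $\epsilon_i=\|\Phi_i^g-\Phi_i^h\|$. Since $|S_i(k)|\le1$ for $k\ge2$, on $[-t_0,t_0]$ we have $|\Phi_i^h|\ge1/2$ and $|\ell_i(t)-\ii a_it|\le1/100$.

{\bf Case 1:} $|a_i|t_0\ge1$. Then $\|e^{\ii a_it}-1\|^2\ge2-2\sin1$, which gives $\epsilon_i\ge1/4$.

{\bf Case 2:} $|a_i|t_0<1$. Then $|\ell_i|\le1.01$ on $[-t_0,t_0]$, so $\|\ell_i\|\le C\|e^{\ell_i}-1\|\le C\epsilon_i$. Also $|\ell_i|\le27$ on the complex disc $|t|\le1/(4M)$. In particular $\ell_i$ is Lipschitz on $[-t_0,t_0]$, and so $|\ell_i|\le C\epsilon_i^{2/3}$ there. The two-constants theorem, applied to the disc minus this segment, gives $|\ell_i|\le C\epsilon_i^\gamma$ for $|t|\le1/(8M)$. By Cauchy's estimate, $|\delta_kS_i(k)|\le C^k\epsilon_i^\gamma$.

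In both cases $|\delta_kS_i(k)|\le C^k\epsilon_i^\gamma(1+|S_i(1)|)$ for every $k$. Average over $i$ and apply Cauchy--Schwarz, using $p^{-1}\sum_iS_i(1)^2\le1$ and $p^{-1}\sum_i\epsilon_i^{2\gamma}\le D(g,h)^{2\gamma}$.
\end{proof}

\subsection{High cumulants control low ones}

\begin{lemma}\label{lem:window}
For every sufficiently large integer $L$, depending only on $M$, the following holds. If $|\delta_k|\le L^{-k}$ for all $L<k\le3L$, then $|\delta_k|\le L(C/L)^k$ for all $1\le k\le L$.
\end{lemma}

\begin{proof}
Let $r=\epsilon L$, where $\epsilon\le1/8$ is chosen below. Until then, constants do not depend on $\epsilon$. Put
\[V(z)=\sum_{k\le3L}k\delta_kz^{k-1},\qquad V_0(z)=\sum_{k\le L}k\delta_kz^{k-1},\qquad B=\max_{|z|\le r}|V_0(z)| .\]
On $|z|=4r$ we have $|V-V_0|\le C$ by hypothesis, and $|V_0|\le4^LB$ because $\deg V_0<L$. The entire function
\[H=\Lambda_g'\Lambda_h-\Lambda_g\Lambda_h'-\Lambda_g\Lambda_hV\]
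is $O(z^{3L})$ at the origin, and $|H|\le Ce^{8Mr}4^L(1+B)$ on $|z|=4r$. By the Schwarz lemma,
\begin{equation}\label{eq:H}
|H(z)|\le Ce^{8Mr}2^{-L}(1+B)\qquad\text{for }|z|\le2r .
\end{equation}

We next find a circle on which we can divide by $\Lambda_g\Lambda_h$. Let $z_1,\ldots,z_N$ be the zeros of $\Lambda_g$ in $|z|\le4r$. Jensen's formula gives $N\le Cr$. The quotient $\Lambda_g(z)/\prod_l(1-z/z_l)$ is bounded by $e^{8Mr}$ on $|z|=8r$, has no zeros in $|z|\le4r$, and equals $1$ at the origin. By the Borel--Carath\'eodory inequality it equals $e^{v(z)}$, with $v(0)=0$ and $|v'|\le C$ on $|z|\le2r$. Hence for $|z|=s\le2r$,
\[
\Big|\frac{\Lambda_g'(z)}{\Lambda_g(z)}\Big|\le C+\sum_l\frac1{|z-z_l|},\qquad
-\log|\Lambda_g(z)|\le Cr+\sum_l\log\frac{4r}{\big|s-|z_l|\big|}.
\]
Average over the circle and over $s\in[3r/2,2r]$. The two right sides are nonnegative, with averages at most $C$ and $Cr$. The same holds for $h$. By Markov's inequality, on some circle with radius in this range we have $|\Lambda_g\Lambda_h|\ge e^{-Cr}$, and $|\Lambda_g'/\Lambda_g|+|\Lambda_h'/\Lambda_h|$ has mean at most $C$.

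Now $V=\Lambda_g'/\Lambda_g-\Lambda_h'/\Lambda_h-H/(\Lambda_g\Lambda_h)$. By \eqref{eq:H}, the mean of $|V|$ on this circle is at most $C+Ce^{Cr}2^{-L}(1+B)$. By Cauchy's formula for the coefficients, $B$ is at most $\sum_{k\ge0}(2/3)^k=3$ times this mean. Choose $\epsilon$ so that $e^{Cr}\le2^{L/2}$. For large $L$ we obtain $B\le C$, and so $|\delta_k|\le Cr^{1-k}$ for $k\le L$.
\end{proof}

\begin{lemma}\label{lem:W1}
If $T\ge1$ and $|\delta_k|\le T^{-k}$ for all $1\le k\le T$, then $W_1(g,h)\le C/T$.
\end{lemma}

\begin{proof}
Let $q=\lfloor\epsilon T\rfloor$ for a small $\epsilon>0$. We may assume $q\ge1$. Let $f$ be $1$-Lipschitz. Convolving $f(3M\cos\phi)$ with the Jackson kernel gives a polynomial $Q$ of degree at most $q$ with $|Q-f|\le C/q$ and $|Q'|\le C$ on $[-2M,2M]$; see \cite{dl}. Bernstein's growth bound gives $|Q'(z)|\le Ce^{Cqu}$ at distance $u\le M/2$ from $[-M,M]$. Cauchy's estimate with radius $Mk/(2q)$ then gives $|Q^{(k+1)}|\le C(Cq)^k$ on $[-M,M]$ for $k\le q$.

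Write $\exp(\sum_{k\le T}\delta_kz^k)=\sum_{k\ge0}e_kz^k$. This function is bounded by $e$ on $|z|\le T/2$, so $|e_k|\le e(2/T)^k$. Its product with $\Lambda_h$ agrees with $\Lambda_g$ through order $q$. Therefore
\[\Big|\int Q\dd(g-h)\Big|=\Big|\sum_{k=1}^qe_k\int Q^{(k)}\dd h\Big|\le\frac CT\sum_{k\ge0}(C\epsilon)^k\le\frac CT\]
for small $\epsilon$. Kantorovich duality completes the proof.
\end{proof}

\section{Analysis of the likelihood}\label{app:likelihood}

\subsection{Comparison of distances}

As in \cite{fgsw}, we may write $\y=\X\boldsymbol\varphi+(\Id-\X\X^\top/2)^{1/2}\beps'$ in distribution, where the $\varphi_j$ are i.i.d.\ with law $g*\mathcal N(0,1/2)$ and $\beps'$ is an independent standard Gaussian vector. The law $g*\mathcal N(0,1/2)$ satisfies a log-Sobolev inequality with a constant depending only on $M$ \cite{zimmermann}. By tensorization and Herbst's argument, every $1$-Lipschitz function of $\y$ is subgaussian with variance proxy $C$, uniformly over $g\in\cP(M)$.

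For $g,h\in\cP(M)$, define
\[Z_{g,h}(\y)=\sum_{i=1}^p\operatorname{Re}\big\langle e^{\ii ts_i},\Phi_i^h-\Phi_i^g\big\rangle .\]
The derivative of the $i$-th term in $s_i$ is at most $\|\Phi_i^h-\Phi_i^g\|$ in absolute value. So $Z_{g,h}$ is $\sqrt p\,D(g,h)$-Lipschitz in $\y$, and
\begin{equation}\label{eq:test}
\E_hZ_{g,h}-\E_gZ_{g,h}=pD(g,h)^2,\qquad Z_{g,h}\text{ has variance proxy }CpD(g,h)^2 .
\end{equation}
Coupling the coordinates of $\btheta$ independently also shows that $D(g,h)\le W_2(g,h)$.

\begin{proposition}\label{prop:compare}
The following hold uniformly over $n,p$, designs satisfying Assumption \ref{ass}, and $g,h\in\cP(M)$.
\begin{enumerate}[(a)]
\item $cD(g,h)^2\le p^{-1}\DKL(P_g\|P_h)\le C\Delta(g,h)^{1/2}$.
\item For each $\epsilon>0$ there is $\epsilon'>0$ such that $D(g,h)\le\epsilon'$ implies $\Delta(g,h)\le\epsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
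(a) The lower bound follows from \eqref{eq:test} and the Donsker--Varadhan inequality.

For the upper bound, convexity of the KL-divergence gives $\DKL(P_g\|P_h)\le w^2/2$, where $w$ is the $W_2$-distance between the laws of $\X\btheta$ under $g$ and $h$. Let $w^\circ$ be the corresponding distance for $\X\bxi$, where $\bxi$ is the centered coefficient vector. Then $w\le\sqrt{p\alpha}\,|\mu_g-\mu_h|+w^\circ$ and $w^\circ\le\sqrt p\,W_2(g^\circ,h^\circ)$.

We bound $w^\circ$ in a second way. Take an optimal pairing $\pi$, and let $\widetilde\X$ have columns $\widetilde\x_j=(\x_j-\x_{\pi(j)})/2$. Under either prior, $\E\|(\X-\widetilde\X)\bxi\|^2\le M^2p\rho/4$. Moreover
\[\widetilde\X\bxi=\sum_{j<\pi(j)}\widetilde\x_j(\xi_j-\xi_{\pi(j)}),\]
and the differences are i.i.d.\ with mean zero and law $g^\sym$ or $h^\sym$. Coupling them independently gives $w^\circ\le M\sqrt{p\rho}+\sqrt{p\beta}\,W_2(g^\sym,h^\sym)$. Since $W_2^2\le4MW_1$ on $\cP(2M)$,
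\[\frac{w^2}p\le C\Big(\alpha|\mu_g-\mu_h|+\beta W_1(g^\sym,h^\sym)+\min\{\rho,W_1(g^\circ,h^\circ)\}\Big)\le C\Delta(g,h)^{1/2}.\]

(b) Suppose that $D(g,h)\to0$ and $\Delta(g,h)>\epsilon$ along some sequence of designs and priors. Pass to a subsequence on which $\alpha,\beta,\rho$ and every $A_k$ converge, and $g,h$ converge weakly. By Lemma \ref{lem:scores}, the limiting priors have $\delta_k=0$ whenever $\lim A_k>0$.

If $\lim\alpha>0$, their means agree. If $\lim\beta>0$, their even cumulants agree by \eqref{eq:even}, and so their symmetrizations agree. If $\lim\rho>0$, Proposition \ref{prop:geometry} shows that $\lim A_k=0$ for at most $m$ values of $k$. Lemma \ref{lem:window} then applies for all large $L$. Letting $L\to\infty$ gives $\delta_k=0$ for all $k\ge2$, so the centered priors agree. Thus each term of \eqref{eq:Delta} tends to zero, a contradiction.
\end{proof}

\subsection{Uniform control of the likelihood}

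\begin{lemma}\label{lem:uniform}
For all large $p$, all $g_*\in\cP(M)$ and all $\epsilon\ge p^{-1/4}$, the following holds with probability at least $1-e^{-c\sqrt p}$. Every $h\in\cP(M)$ satisfies $\bar F_n(h)\ge\bar F_n(g_*)-p^{-1/2}$, and those with $D(h,g_*)\ge\epsilon$ satisfy $\bar F_n(h)>\bar F_n(g_*)+c\epsilon^2$.
\end{lemma}

\begin{proof}
Take a grid of $N=\lceil p^{1/3}\rceil+1$ equally spaced points from $-M$ to $M$, with spacing $\eta$. Round each $\theta_j$ independently to an adjacent grid point $\theta_j'$ so that $\E[\theta_j'\mid\btheta]=\theta_j$. This maps $h$ to a prior $h'$ on the grid. Since
\[\E\big[\|\y-\X\btheta'\|^2\mid\btheta\big]\le\|\y-\X\btheta\|^2+p\eta^2/4\]
for each fixed $\y$, Jensen's inequality gives $P_h\le e^{p\eta^2/8}P_{h'}$ pointwise.

Next, round the weights of $h'$ up to multiples of $p^{-2}$ and renormalize. The resulting prior $u$ satisfies $h'\le(1+N/p^2)u$. Altogether,
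\[P_h\le e^{Cp^{1/3}}P_u,\qquad D(h,u)\le W_2(h,u)\le Cp^{-1/3}\le\epsilon/2,\]
and $u$ belongs to a fixed set of at most $e^{Cp^{1/3}\log p}$ priors.

For each $u$, Markov's inequality gives $\Prob_{g_*}[P_u/P_{g_*}\ge e^{\sqrt p/2}]\le e^{-\sqrt p/2}$. If $D(u,g_*)\ge\epsilon/2$, thresholding $Z_{g_*,u}$ halfway between its two means gives an event $E$ with $\Prob_{g_*}[E^c]\le e^{-2c_1p\epsilon^2}$ and $\Prob_u[E]\le e^{-2c_1p\epsilon^2}$. Hence
\[\Prob_{g_*}\big[P_u/P_{g_*}\ge e^{-c_1p\epsilon^2}\big]\le\Prob_{g_*}[E^c]+e^{c_1p\epsilon^2}\Prob_u[E]\le2e^{-c_1p\epsilon^2}.\]
A union bound proves both claims, because $p^{1/3}\log p=o(\sqrt p)$ and $\sqrt p\le p\epsilon^2$.
\end{proof}

A version of the next lemma appears in \cite{fgsw}. We give a short proof under our assumption.

\begin{lemma}\label{lem:continuity}
With probability tending to one, uniformly in $g_*$, all distinct $g,h\in\cP(M)$ satisfy
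\[|\bar F_n(g)-\bar F_n(h)|\le C\big[\log\big(2eM/W_1(g,h)\big)\big]^{-1/2}.\]
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the column span of $\X$. With probability tending to one, $\|\Pi\y\|\le(M+2)\sqrt p$. Then $H(\btheta)=\|\Pi\y-\X\btheta\|^2/2$ takes values in $[0,Cp]$ and is $C\sqrt p$-Lipschitz on $[-M,M]^p$. Up to a term not depending on $g$,
\[p\bar F_n(g)=\min_q\big\{\E_qH+\DKL(q\|g^{\otimes p})\big\}.\]
The minimizer $q$ has $\DKL(q\|g^{\otimes p})\le Cp$.

Draw $\btheta\sim q$. Obtain $\btheta'$ by applying to each coordinate, independently, the Markov kernel of a $W_1$-optimal coupling of $g$ and $h$. By data processing, its law $q'$ has $\DKL(q'\|h^{\otimes p})\le\DKL(q\|g^{\otimes p})$. The function $v(\theta_j)=\E[(\theta_j'-\theta_j)^2\mid\theta_j]/(4M^2)$ takes values in $[0,1]$, and $\int v\dd g\le w:=W_1(g,h)/(2M)$. With $\lambda=\log(e/w)$, the Donsker--Varadhan inequality gives
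\[\lambda\,\E_q\sum_jv(\theta_j)\le Cp+p\log(1+e^\lambda w)\le Cp .\]
So $\E_{q'}H-\E_qH\le Cp/\sqrt\lambda$, and $\bar F_n(h)\le\bar F_n(g)+C/\sqrt\lambda$. Now exchange $g$ and $h$.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) follows from Proposition \ref{prop:compare}. The first claim in (b) follows from Lemma \ref{lem:uniform}. If $\widehat g$ is a near-NPMLE, the same lemma gives $D(\widehat g,g_*)\to0$ in probability. Then $\Delta(\widehat g,g_*)\to0$ in probability by Proposition \ref{prop:compare}(b).

Conversely, suppose $\Delta(\widehat g,g_*)\to0$ in probability. Choose $\eta_p\to0$ so that, with probability tending to one, $\widehat g$ lies in $\mathcal U=\{u\in\cP(M):\Delta(u,g_*)\le\eta_p\}$. Fix $\epsilon>0$, and take an $\epsilon$-net of $\mathcal U$ in $W_1$ that is contained in $\mathcal U$. By compactness of $\cP(M)$, its size can be bounded in terms of $\epsilon$ and $M$. For each $u$ in the net,
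\[\E_{g_*}\big(\bar F_n(u)-\bar F_n(g_*)\big)_+\le\frac{\DKL(P_{g_*}\|P_u)+1}p\le C\sqrt{\eta_p}+\frac1p\to0 .\]
By Lemma \ref{lem:continuity}, $\bar F_n(\widehat g)\le\bar F_n(g_*)+o_\Prob(1)+C[\log(2eM/\epsilon)]^{-1/2}$. Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Since $W_1(g,h)\le|\mu_g-\mu_h|+W_1(g^\circ,h^\circ)$, Theorem \ref{thm:main}(b) shows that (ii) implies (i). If $\alpha\to0$ along a subsequence, let $g_*$ and $h$ be distinct point masses. If $\rho\to0$ along a subsequence, let $g_*$ be asymmetric with mean zero and let $h$ be its reflection. In either case $\Delta(h,g_*)\to0$ along the subsequence. The estimator equal to $h$ on the subsequence and to $g_*$ elsewhere is an inconsistent near-NPMLE.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algo}]
Expanding the squares gives
\[R_n(u)-R_n(g_*)=D(u,g_*)^2-\frac2p\big(Z_{g_*,u}-\E_{g_*}Z_{g_*,u}\big).\]
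By \eqref{eq:test} and $D\le2$, the last term is $O_\Prob(\sqrt{J/p})$ uniformly over $u\in\mathcal G$. The integrand $p^{-1}\sum_i|e^{\ii ts_i}-\Phi_i^u(t)|^2$ has Lipschitz constant at most $4p^{-1}\sum_i(|s_i|+\E_u|s_i|)$. This is $O_\Prob(1)$ uniformly in $u$, since $\sum_i\E_us_i^2\le(M^2+1)p$. So the Riemann sums have error $O_\Prob(1/J)$.

Rounding the quantiles of $g_*$ gives some $u\in\mathcal G$ with $W_1(u,g_*)\le C/J$, and hence $D(u,g_*)^2\le C/J$. It follows that $D(\widetilde g,g_*)\to0$ in probability. Proposition \ref{prop:compare}(b) and Theorem \ref{thm:main}(b) give the first claim. Forming the scores and $(G_{ij})$ costs $O(np^2)$ operations. Evaluating all the Riemann sums costs $O(4^JJ^2p^2)=O(p^2\log^2p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:uniform}, with the stated probability every such $\widehat g$ has $D(\widehat g,g_*)\le Cp^{-1/4}$. Choose $c_1>0$ no larger than $c_0/4$ and the constant of Proposition \ref{prop:geometry}. Call $k$ \emph{visible} if $A_k\ge c_1^k$. All $2\le k<d$ are visible, and at most $m$ orders are not.

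Let $\delta_k$ refer to the pair $\widehat g,g_*$. For visible $k$, Lemma \ref{lem:scores} gives $|\delta_k|\le C^kp^{-\gamma/4}$. For large $p$ this is at most $K^{-k}$ whenever $k\le K_0:=\gamma K/8$. Among the $m+1$ disjoint windows $(L,3L]$ with $L=3^l\lfloor3^{-m-1}K_0\rfloor$ and $0\le l\le m$, one contains only visible orders. It has $cK\le L\le K_0/3$. Lemma \ref{lem:window} gives
\[|\delta_k|^{1/k}\le CL^{-(1-1/k)}\le CL^{-(1-1/d)}\qquad\text{for }d\le k\le L .\]
For $k\le L$ with $2\le k<d$, we already have $|\delta_k|^{1/k}\le1/K$. Apply Lemma \ref{lem:W1} to the centered priors, which lie in $\cP(2M)$, with $T=cL^{1-1/d}$. This proves the first bound. If $\alpha\ge c_0$, then $k=1$ is visible and the means differ by at most $1/K\le r_d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:any}]
By Theorem \ref{thm:upper}, the centered NPMLE is consistent for $g_*^\circ$. The statistic $\one^\top\X^\top\y/\|\X\one\|^2$, also used in \cite{fsww}, is unbiased for the mean and has variance at most $(1+M^2)/\|\X\one\|^2$. Translating the centered NPMLE by it proves sufficiency. If $\|\X\one\|$ is bounded along a subsequence, the point masses at $0$ and $M$ give Gaussian laws for $\y$ with identity covariance and means at bounded distance. These cannot be distinguished with vanishing error.
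\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\subsection{Moving one cumulant}

\begin{lemma}\label{lem:path}
Fix an odd $d\ge3$. For every large integer $L$ there are $0<\lambda\le L^{1-d}$ and probability densities $(g_s)_{s\in[0,1]}$ on $[-1,1]$ with the following properties.
\begin{enumerate}[(i)]
\item The path is continuously differentiable in $L^1$, with $\|\partial_sg_s\|_{L^1}\le CL$.
\item $\Lambda_{g_s}(z)=\Lambda_{g_0}(z)e^{s\lambda z^d}+O(z^{L+1})$ as $z\to0$.
\item $W_1(g_0,g_1)\ge cL^{-(1-1/d)}$.
\end{enumerate}
The constants depend only on $d$.
\end{lemma}

\begin{proof}
In this proof, $\widehat f(t)=\int e^{\ii tx}f(x)\dd x$ denotes the Fourier transform.

{\bf Step 1: A path with exponential tails.} Let $b$ be the real even function with $\widehat b(t)=e^{-t^{2d}}$, and let $f_0=b^2/\int b^2$. Then $\widehat f_0$ is proportional to $\widehat b*\widehat b$. It is entire, and bounded by $Ce^{-c|t|^{2d}}$ on $|\operatorname{Im}t|\le2$. For $u\in[0,1]$, define a real function $f_u$ by $\widehat f_u(t)=\widehat f_0(t)e^{u(\ii t)^d}$. Shifting the contour in the inversion formula gives $|f_u(x)|+|\partial_uf_u(x)|\le Ce^{-2|x|}$.

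Let $\omega(x)=e^{-|x|}/2$. Since $e^{-|x'|}\le\omega(x-x')/\omega(x)\le e^{|x'|}$, we have $c\omega\le f_0*\omega\le C\omega$ and $|\partial_uf_u*\omega|\le C\omega$. So for a small $\epsilon\in(0,1)$, the functions $\nu_s=f_{s\epsilon}*\omega$, $s\in[0,1]$, are probability densities comparable to $\omega$. They have mean zero, satisfy $|\partial_s\nu_s|\le C\nu_s$, and have $\Lambda_{\nu_s}(z)=\Lambda_{\nu_0}(z)e^{s\epsilon z^d}$ for $|\operatorname{Re}z|<1$.

{\bf Step 2: Averaging and truncation.} Let $N=C_1L$ for a large integer $C_1$, and set $\lambda=\epsilon N^{1-d}$. Let $\xi$ be the average of $N$ independent draws from $\nu_s$. Let $h_s$ be the density of $\xi$ plus an independent uniform variable on $[-1/2,1/2]$. Then
\[\Lambda_{h_s}(z)=\Lambda_{h_0}(z)e^{s\lambda z^d}\ \text{ near }0,\qquad|\partial_sh_s|\le CNh_s .\]
For large $L$ we have $h_s\ge1/2$ on $I=[-1/4,1/4]$.

For $0<u\le1/2$ we have $\E e^{uN|\xi|}\le2e^{Cu^2N}$. Fix a small $u$. If $C_1$ is large, then for all $k\le L$,
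\[\int_{|x|>1}|x|^kh_s(x)\dd x\le\E\big[e^{2L|\xi|};|\xi|>1/2\big]\le2e^{L-uN/2+Cu^2N}\le e^{-cN},\]
with $c$ independent of $C_1$. Let $q_s$ be the polynomial of degree at most $L$ such that $\int_Ix^kq_s=\int_{|x|>1}x^kh_s$ for $0\le k\le L$. The orthonormal Legendre polynomials on $I$ of degree at most $L$ have coefficients bounded by $C^L$. Hence $|q_s|+|\partial_sq_s|\le NC^Le^{-cN}$ on $I$, which tends to zero if $C_1$ is large. The function $h_s\mathbf 1_{[-1,1]}+q_s\mathbf 1_I$ has the same moments as $h_s$ through order $L$.

{\bf Step 3: An oscillating term.} Let $t_*=(\pi/\lambda)^{1/d}$, which is of order $L^{1-1/d}$. Let $\chi$ be the density of $U_1+U_2+(dL)^{-1}\sum_{l=1}^{dL}U_l'$, where all variables are independent and uniform on $[-1/12,1/12]$. It is even and supported on $I$. The inequality $(\sin u/u)^2\le(1+u^2/3)^{-1}$ gives
\[|\widehat\chi(t)|\le\frac C{1+t^2}\Big(1+\frac{ct^2}{L^2}\Big)^{-dL/2}.\]
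For $1\le k\le L$, Bernoulli's inequality gives $(1+ct^2/L^2)^{L/k}\ge ct^2/(kL)$. So $\int|t|^{dk}|\widehat\chi(t)|\dd t\le C(CkL)^{dk/2}$, and $\chi$ has $dL$ continuous derivatives. Set
\[\psi(x)=\chi(x)\sin(t_*x),\qquad\psi_s=\sum_{k=0}^L\frac{(-s\lambda)^k}{k!}\psi^{(dk)} .\]
Fourier inversion gives $\|\psi^{(dk)}\|_\infty\le C2^{dk}[t_*^{dk}+(CkL)^{dk/2}]$. Using $\lambda t_*^d=\pi$, $k!\ge(k/e)^k$ and $k\le L$, we get
\[\|\psi_s\|_\infty\le C\sum_{k\ge0}\frac{(2^d\pi)^k}{k!}+C\sum_{k\ge1}\big(C\lambda L^{d-1}\big)^k\le C\]
once $C_1$ is large. Likewise $\|\partial_s\psi_s\|_\infty\le CL$. Since $d$ is odd, integration by parts gives
\begin{equation}\label{eq:psi}
\Lambda_{\psi_s}(z)=\Lambda_\psi(z)\sum_{k=0}^L\frac{(s\lambda z^d)^k}{k!}.
\end{equation}
In particular $\int\psi_s=\int\psi=0$.

{\bf Step 4: The path.} For a small constant $a>0$,
\[g_s=h_s\mathbf 1_{[-1,1]}+q_s\mathbf 1_I+a\psi_s\]
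is a probability density on $[-1,1]$ that satisfies (i) and (ii). For (iii), evaluate Fourier transforms at $t_*$. The first two terms contribute $o(1)$, since $|\widehat h_s(t_*)|\le2/t_*$ and both the tail of $h_s$ and $q_s$ are negligible. Also $|\widehat\psi(t_*)|\to1/2$. At $s=1$ and $z=\ii t_*$, the sum in \eqref{eq:psi} tends to $e^{\pm\ii\pi}=-1$. Hence
\[t_*W_1(g_0,g_1)\ge|\widehat g_1(t_*)-\widehat g_0(t_*)|\to a .\qedhere\]
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $L=\lceil3K\rceil$, so that $\sqrt{L!}=p^{3/2-o(1)}$. First let $d$ be finite, and take the path of Lemma \ref{lem:path}. Differentiating (ii) in $s$ gives
\begin{equation}\label{eq:generator}
\int Q\,\partial_sg_s=\lambda\int Q^{(d)}g_s\qquad\text{for all polynomials $Q$ of degree at most }L .
\end{equation}

Let $\phi$ be the standard Gaussian density on $\R^n$. Regard $\theta\mapsto\phi(\cdot-\theta\x_j)$ as a function with values in $L^1(\R^n)$. By the normalization of the Hermite polynomials, its $k$-th derivative has norm at most $\sqrt{k!}$. Apply \eqref{eq:generator} to its Taylor polynomial of degree $L$ at zero, and bound the remainder and its $d$-th derivative on $[-1,1]$. This gives
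\[\Big\|\int\phi(\cdot-\theta\x_j)\,\partial_sg_s(\theta)\dd\theta-\lambda(-\x_j^\top\nabla)^d\int\phi(\cdot-\theta\x_j)\,g_s(\theta)\dd\theta\Big\|_{L^1}\le\frac{CL^d}{\sqrt{L!}} .\]
Convolve with the law of $\sum_{l\ne j}\theta_l\x_l$ under $g_s$, and sum over $j$. By the product rule,
\[\Big\|\partial_sP_{g_s}-\lambda\sum_j(-\x_j^\top\nabla)^dP_{g_s}\Big\|_{L^1}\le\frac{CpL^d}{\sqrt{L!}}\to0\]
uniformly in $s$.

The Hermite polynomials $H_j=(-\x_j^\top\nabla)^d\phi/\phi$ satisfy $\int H_iH_j\phi=d!\,G_{ij}^d$. Since $P_{g_s}$ is a mixture of translates of $\phi$, Cauchy--Schwarz gives
\[\Big\|\sum_j(-\x_j^\top\nabla)^dP_{g_s}\Big\|_{L^1}\le\int\Big|\sum_jH_j\Big|\phi\le\sqrt{d!\,pA_d}.\]
Integrating over $s$, we find $\|P_{g_1}-P_{g_0}\|_{L^1}\le L^{1-d}\sqrt{d!\,pA_d}+o(1)\to0$. Since $W_1(g_0,g_1)\ge cr_d$, Le Cam's two-point argument proves the claim.

For $d=\infty$, take $g_s(x)=[1+s\cos((L+1)\arccos x)]/(\pi\sqrt{1-x^2})$ on $(-1,1)$. Its first $L$ moments do not depend on $s$, so the argument above applies with $\lambda=0$. The distribution functions of $g_0$ and $g_1$ differ by $|\sin((L+1)\arccos x)|/(\pi(L+1))$. Hence $W_1(g_0,g_1)\ge c/L$.
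\end{proof}

\end{document}
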